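# A Constant-Factor Approximation Algorithm for Storage Allocation in Trees with No Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *Storage Allocation Problem* (SAP) in tree networks. Each request is a path with a bandwidth demand and a profit. A selected request receives one contiguous range of the resource, the same on all its edges, and the goal is to maximize the selected profit. We give a deterministic polynomial-time algorithm whose performance guarantee is an absolute constant. It applies to trees of any degree with uniform capacities, and more generally whenever no demand exceeds the smallest capacity. The best earlier guarantee that we know of is inverse logarithmic.

On a line, a constant guarantee can be obtained by solving the *Bandwidth Allocation Problem* (BAP), which ignores addresses, and then arranging the selected requests. We show that this cannot work in trees, because the ratio between the two optima is unbounded. Our main tool is a reduction that, for wide requests, leaves few candidates through each vertex and preserves a constant fraction of the SAP optimum itself.

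## 1 Introduction

The input is a tree whose edges have capacity 1, together with a set $\mathcal I$ of requests. A request is a path $P$ in the tree with a *bandwidth* $0<b_P\le 1$ and a *profit* $p_P>0$.

BAP asks for a most profitable set of requests whose total bandwidth on each edge is at most 1. SAP also requires an address range of length $b_P$ for each selected request, and requests that share an edge must receive disjoint ranges. When the tree is a line, its edges can be read as time slots and SAP becomes a memory allocation problem.

In a tree, SAP models admission control in elastic optical networks, where a connection needs the same band of consecutive frequencies along its route. If addresses are read as times, it also models the selection of uninterruptible transfers that occupy their routes exclusively and share a deadline.

### 1.1 Prior Work and Our Contribution

For the line with uniform capacity, Bar-Yehuda, Beder and Cohen [2] gave deterministic algorithms for both problems with guarantee about $1/2.582$. They solve wide requests by dynamic programming. For narrow requests they fill thin bandwidth slices one after another, and then convert the resulting BAP solution into a SAP solution using [6, 10]. For arbitrary capacities on a line, Bar-Yehuda, Beder and Rawitz [4] obtained a constant guarantee for SAP, and Mömke and Wiese [12] obtained $1/2-\epsilon$. The latter authors reached $32/63-\epsilon$ for uniform capacity [13].

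In trees, BAP has a constant guarantee for uniform capacities [11] and under the *no-bottleneck assumption* that no demand exceeds the smallest capacity [7]. The sequel [3] to [2] treats BAP in bounded-degree trees, but SAP only on the line. Bermond and Moataz [5] survey the related problem of serving all requests in a tree with the least spectrum. For SAP in trees we know of no published guarantee better than the $\Omega(1/\log n)$ that follows from treating each scale of bandwidths separately.

Our main result is a deterministic polynomial-time algorithm for SAP with a constant guarantee, in every tree with uniform capacities (Theorem 1). It extends to arbitrary capacities under the no-bottleneck assumption (Theorem 2). The constant is small and we have not optimized it. No approximation scheme exists unless P = NP: in a star with all bandwidths $1/2$, SAP contains the APX-hard problem of finding a largest 2-edge-colorable subgraph of a multigraph [8].

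Both halves of the method of [2] break down in trees. Narrow requests cannot be handled through BAP, since the BAP optimum can exceed the SAP optimum by any factor, even when all bandwidths lie below any fixed constant (Proposition 1). The threshold $1/K$ between wide and narrow must therefore tend to zero. But the dynamic program for wide requests enumerates sets of up to $K$ requests, and is then no longer polynomial.

We resolve this with a $1/40$-approximation for bandwidths that are powers of two and at least $1/K$. It runs in time $2^{O(K^6)}n^{O(1)}$. Local Ratio is used to put prices on the vertices. The prices determine how precisely the endpoints of a request need to be known, and this lets us discard almost all requests. The slicing technique of [2] then extends the algorithm down to bandwidth about $\log^{-4}n$. Below that threshold, we show that BAP solutions can again be converted at constant loss.

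Several ingredients are borrowed. The prices come from Frank's algorithm for chordal graphs [9], and the tree decomposition is of the kind used in top trees [1]. We use representative families in the sense of Monien [14], and the idea of boxing narrow requests from [6]. The three-coloring in Lemma 6 resembles Gergov's [10].

## 2 Preliminaries

### 2.1 Problems Formulation

Let $T=(V,E)$ be the tree, rooted arbitrarily. Every request has at least one edge, and distinct requests may have the same path. Let $n$ be the number of vertices plus the number of requests in the original input. Put $D=\lfloor\log n\rfloor+2$, with logarithms to base 2.

A SAP solution is a set $\mathcal S\subseteq\mathcal I$ with an assignment $Y$ such that:

1. the *range* $[Y(P),Y(P)+b_P)$ lies in $[0,1)$ for every $P\in\mathcal S$;
2. requests of $\mathcal S$ that share an edge have disjoint ranges.

The *top* of a path is its vertex nearest the root. Its *top edges* are its one or two edges at the top. A path *meets* a vertex set if it has a vertex in that set. The following is immediate from the uniqueness of paths in a tree.

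**Observation 1.** *Suppose the top of $Q$ is no deeper than the top of $P$. If they share a vertex, then $Q$ contains the top of $P$. If they share an edge, then $Q$ contains a top edge of $P$. Also, two paths through a vertex $c$ that share an edge share an edge at $c$.*

**Fact 1.** *BAP in a tree with uniform capacities has a deterministic polynomial-time $1/5$-approximation algorithm [11].*

When all bandwidths are powers of two, a solution is *aligned* if each $Y(P)$ is a multiple of $b_P$. Two aligned ranges are nested or disjoint.

**Lemma 1.** *Rounding all bandwidths up to powers of two and requiring alignment preserves at least $1/4$ of the SAP optimum.*

*Proof.* Multiply all addresses of an optimal solution by 4. Each stretched range is more than twice as long as the rounded bandwidth, so it contains an aligned range of that length. Each new range lies in one of the four unit intervals of $[0,4)$. Keep the most profitable unit interval. □

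From here until Theorem 1, bandwidths are powers of two, *solution* means aligned SAP solution, and $\mathrm{OPT}$ is the best profit of such a solution. Any set of pairwise edge-disjoint requests is a solution.

### 2.2 The Local Ratio Technique

For vertex weights $w$, let $w(X)$ be the total weight of the vertices of a set or path $X$.

**Lemma 2.** *For nonempty $\mathcal I$ one can compute in polynomial time positive vertex weights such that $w(P)\ge p_P$ for every request, $w(V)\le2\,\mathrm{OPT}(\mathcal I)$, and $w(v)\ge w(V)/(2n)$ for every vertex.*

*Proof.* Start with $w=0$ and scan the requests by non-increasing depth of their tops. For each $P$, add $r_P=\max\{0,p_P-w(P)\}$ to the weight of its top. Afterwards $w(P)\ge p_P$ for all $P$.

Scan the requests with $r_P>0$ in reverse order, and greedily choose vertex-disjoint ones. The profit of a chosen $P$ is the sum of $r_Q$ over the requests $Q$ whose top lies on $P$ and which came no later than $P$ in the first scan. By Observation 1, every $Q$ with $r_Q>0$ appears in one of these sums. Hence $w(V)\le\mathrm{OPT}(\mathcal I)$. Finally, add $w(V)/|V|$ to every vertex. □

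### 2.3 Decomposing the tree

A *boundary edge* of a vertex set is an edge with exactly one endpoint in the set.

**Lemma 3.** *Given positive weights with $w(v)\ge w(V)/(2n)$, one can compute in polynomial time a hierarchy of connected vertex sets, called regions, with root $V$ and at most $D$ levels, such that:*

1. *each region has one or two separator vertices, and its children are the components left by removing them;*
2. *each region has at most two boundary edges, and at most three of its children have two.*

*Proof.* Let $R$ be a region. Choose $c\in R$ so that every component of $R-c$ weighs at most $w(R)/2$. If $R$ has at most one boundary edge, let $c$ be its only separator. Then at most one child has two boundary edges, and the others have one.

Otherwise, let $u_1,u_2\in R$ be the inner endpoints of the two boundary edges. Let $c'$ be the vertex of the $u_1$–$u_2$ path nearest to $c$, and use $c$ and $c'$ as separators. No component of $R-c'$ contains two of $u_1,u_2,c$. So the children containing $u_1$ or $u_2$, and the child between $c$ and $c'$, have two boundary edges if they exist. All other children have one.

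Weights at least halve at each level, which bounds the number of levels. □

Any two regions are nested or disjoint. The *home* of a request is the smallest region containing it. A request contains a separator of its home.

### 2.4 Combining approximations

**Lemma 4** (cf. [2]). *Suppose $\mathcal I$ is partitioned into classes $\mathcal I_i$, and $\mathcal S_i$ is an $r_i$-approximation for $\mathcal I_i$. Then the best $\mathcal S_i$ is a $(\sum_i r_i^{-1})^{-1}$-approximation for $\mathcal I$.*

*Proof.* $\mathrm{OPT}(\mathcal I)\le\sum_i\mathrm{OPT}(\mathcal I_i)\le\sum_i p(\mathcal S_i)/r_i$. □

## 3 Approximation algorithm for wide requests

Let $K\ge2$ be a power of two. In Sections 3.1 and 3.2 all bandwidths are at least $1/K$, so a solution has at most $K$ requests on each edge. Put
$$m=40K^2+1,\qquad W=(2m+1)K .$$

At each vertex $v$, scan the requests with top $v$ by non-increasing profit, and greedily pick edge-disjoint ones until $m$ are picked or none remain. Call the top edges of the picked requests *anchors*. A request is *anchored* if one of its top edges is an anchor, and *scattered* otherwise. Denote these two sets by $\mathcal I_a$ and $\mathcal I_s$.

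### 3.1 Scattered requests

Scattered requests with different tops interfere so little that each top can be treated separately.

**Lemma 5.** *A solution of profit at least $\mathrm{OPT}(\mathcal I_s)/10-\mathrm{OPT}(\mathcal I)/40$ can be computed in polynomial time.*

*Proof.* Let $\pi_v$ be the profit of the $m$-th request picked at $v$, or 0 if there is none. A scattered request with top $v$ is edge-disjoint from all requests picked at $v$, so its profit is at most $\pi_v$.

We use the following *cleaning* procedure twice. Given a set of requests with top $v$ for each $v$, visit the vertices from the root down. At $v$, discard the requests that share an edge with a request kept at an earlier vertex. By Observation 1, such an earlier request contains the parent edge of $v$, and it eliminates only requests on one child edge of $v$.

First clean the picked requests. The kept requests are edge-disjoint, so at most one request is discarded at each vertex. Therefore
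$$(m-1)\sum_v\pi_v\le\mathrm{OPT}(\mathcal I).\tag{1}$$

Next, for each $v$, apply Fact 1 to the scattered requests with top $v$. Place the selected requests in aligned ranges of $[0,2)$, by non-increasing bandwidth. When $P$ is placed, the earlier requests on its top edges have total bandwidth less than 2. Their ranges are unions of aligned ranges of length $b_P$, so one such range is free. Let $\mathcal S_v$ be the more profitable of the two unit intervals. Then $\sum_vp(\mathcal S_v)\ge\mathrm{OPT}(\mathcal I_s)/10$.

Now clean the sets $\mathcal S_v$. The kept requests always form a solution, so at most $K$ of them use the parent edge of $v$. Each eliminates at most $K$ members of $\mathcal S_v$. By (1), the total loss is at most $K^2\sum_v\pi_v\le\mathrm{OPT}(\mathcal I)/40$. □

### 3.2 Anchored requests

An anchored request through $v$ uses either the parent edge of $v$ or one of the at most $2m$ anchors directly below $v$. Hence
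$$\text{a solution consisting of anchored requests has at most } W \text{ requests through each vertex.}\tag{2}$$

The next lemma is the core of the algorithm.

**Lemma 6.** *In time $2^{O(W)}n^{O(1)}$ one can compute a set $\mathcal C\subseteq\mathcal I_a$ of candidates such that each vertex lies on at most $2^{O(W)}D^{O(1)}$ candidates, and*
$$\mathrm{OPT}(\mathcal C)\ge\mathrm{OPT}(\mathcal I_a)/3-\mathrm{OPT}(\mathcal I)/12 .$$

*Proof.* Compute the weights of Lemma 2 and the corresponding hierarchy of Lemma 3. Let $\delta=1/(128W^2D)$.

**Zones.** Fix a region $R$. Call a region contained in $R$, including $R$ itself, *large* if its weight exceeds $\delta w(R)$. Regions on one level are disjoint, so at most $D/\delta$ are large.

The *marks* of $R$ are the separators of the large regions. The *zones* of $R$ are those children of large regions that are not large. The marks and zones partition $R$. A zone with one boundary edge is *pendant*, and that edge attaches it to a mark. There are at most $2D/\delta$ marks and at most $3D/\delta$ non-pendant zones. Pendant zones may be numerous.

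The *end zones* of a request with home $R$ are the zones of $R$ that contain its endpoints. There are at most two, and neither contains the whole request.

**Choosing the candidates.** Give each endpoint of a request with home $R$ a label:

- If the endpoint is a mark, its label is that mark.
- If it lies in a non-pendant zone, its label is that zone.
- If it lies in a pendant zone attached to the mark $v$, its label is "pendant at $v$".

The *type* of an anchored request consists of its home, its bandwidth and its two labels. Its *signature* is the set whose elements are the request itself and its pendant end zones. For every type we call $\mathrm{Search}(\emptyset)$.

**Algorithm 1** $\mathrm{Search}(G)$

1. If no request of the type has a signature disjoint from $G$, return.
2. Let $P$ be a most profitable such request, and add $P$ to $\mathcal C$.
3. If $|G|<6W$, call $\mathrm{Search}(G\cup\{x\})$ for each $x$ in the signature of $P$.

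Each type yields at most $3^{6W+1}$ candidates. Each home has at most $K(7D/\delta)^2$ types, and each vertex lies in at most $D$ regions. This gives the bounds on the time and on the number of candidates.

**Claim 1.** *Suppose $|F|\le6W$ and the signature of $Q\in\mathcal I_a$ is disjoint from $F$. Then some candidate $Q'$ of the same type has $p_{Q'}\ge p_Q$ and a signature disjoint from $F$.*

*Proof.* In any call with $G\subseteq F$, the request $Q$ is eligible, so the chosen $P$ has $p_P\ge p_Q$. If the signature of $P$ avoids $F$, we are done. Otherwise it contains some $x\in F\setminus G$, and we pass to the call for $G\cup\{x\}$. This happens at most $|F|$ times. □

To *empty* a zone is to delete from the current solution all requests contained in it. Suppose the solution consists of anchored requests and $Z$ is a zone of $R$. By (2), emptying $Z$ loses at most
$$\sum_{P\subseteq Z}w(P)\le W\,w(Z)\le W\delta\,w(R).$$
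If we empty at most $4W$ zones of each region, possibly at different moments, the total loss is therefore at most
$$\sum_R4W^2\delta\,w(R)\le4W^2\delta D\,w(V)\le\mathrm{OPT}(\mathcal I)/16.\tag{3}$$

Take an optimal solution for $\mathcal I_a$. By (2), at most $2W$ of its requests have any given home. We turn it into a solution of candidates in two steps, which serve only the analysis.

**Separating the requests.** Empty all end zones of the requests of this solution. The loss is bounded by (3). Say that two remaining requests *clash* if their ranges intersect and one of them meets an end zone of the other.

**Claim 2.** *The remaining requests can be colored with three colors so that clashing requests have different colors.*

*Proof.* Fix an address, and consider only the requests whose ranges contain it. They are pairwise edge-disjoint. Let $Z$ be an end zone of one of them. No remaining request is contained in $Z$, so each request that meets $Z$ uses a boundary edge of $Z$. There are at most two such edges. Thus at most two of these requests meet $Z$. If two do, each uses exactly one boundary edge and so has an endpoint in $Z$.

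Suppose $P$ clashes with $Q$ at this address. They meet a common end zone, and that zone contains an endpoint $x$ of $Q$. The end zones under consideration that contain $x$ are nested. The largest of them is met by $Q$, by $P$, and by no third request. So $x$ determines $P$, and $Q$ clashes with at most two requests at this address.

Now color all requests greedily by non-increasing bandwidth. By alignment, every earlier request that clashes with $Q$ has $Y(Q)$ in its range. So there are at most two such requests. □

Keep the most profitable color class. It is a solution without clashes.

**Exchanging the requests.** Suppose the current solution contains a request $Q\notin\mathcal C$, with home $R$. Let $F$ consist of:

- the other current requests with home $R$;
- each pendant zone of $R$ that is attached to a mark named in a pendant label of $Q$, is not an end zone of $Q$, and has its boundary edge used by a current request.

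By (2), there are at most $2W$ elements of the first kind and at most $4W$ of the second. The signature of $Q$ avoids $F$, so Claim 1 supplies a candidate $Q'$. It is not in the current solution.

Call an end zone of $Q'$ *new* if it is not an end zone of $Q$. Since the types agree, a new zone is pendant and is attached to a mark on $Q$. Since it is not in $F$, no current request uses its boundary edge. Empty the new zones, after which no current request meets them. Then replace $Q$ by $Q'$ in the same range.

We check that the result is a solution without clashes. The union of $Q$ and the end zones of $Q'$ is connected and contains both endpoints of $Q'$. Hence every vertex of $Q'$ lies on $Q$ or in an end zone of $Q'$. Let $P$ be another current request whose range intersects that of $Q'$.

(i) *$P$ meets no end zone of $Q'$.* We have just seen this for new zones. For the others it holds because $P$ and $Q$ did not clash.

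(ii) *$P$ shares no edge with $Q'$.* By (i), both ends of a shared edge would lie on $Q$. The edge would then belong to $Q$, contradicting feasibility before the exchange.

(iii) *$Q'$ meets no end zone $Z$ of $P$.* Suppose it does. Since $Q$ does not meet $Z$, some end zone $Z'$ of $Q'$ intersects $Z$. By (i) we have $Z\not\subseteq Z'$, so $Z'\subsetneq Z$. If $Z'$ is not new, then $Z$ contains an endpoint of $Q$. If $Z'$ is new, then the connected set $Z$ contains the mark to which $Z'$ is attached. In both cases $Q$ meets $Z$, a contradiction.

Repeat until only candidates remain. Each exchange removes an original request, so there are at most $2W$ exchanges per home. Each exchange empties at most two zones, and (3) again bounds the loss. The final profit is at least
$$\frac13\Big(\mathrm{OPT}(\mathcal I_a)-\frac{\mathrm{OPT}(\mathcal I)}{16}\Big)-\frac{\mathrm{OPT}(\mathcal I)}{16}=\frac{\mathrm{OPT}(\mathcal I_a)}3-\frac{\mathrm{OPT}(\mathcal I)}{12}.\qquad\square$$

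**Lemma 7.** *If all bandwidths are at least $1/K$, a $1/40$-approximation can be computed in time $2^{O(K^6)}n^{O(1)}$.*

*Proof.* We solve $\mathcal C$ exactly by dynamic programming over $T$. A state at $v$ selects at most $W$ candidates through $v$ and gives them feasible aligned ranges. States at adjacent vertices are compatible if they agree on every candidate through both vertices. The profit of a request is counted at its top.

Each request is connected, and conflicting requests share a vertex. Together with (2), this shows that compatible choices of states correspond exactly to solutions. The best choice is found bottom-up, optimizing each child independently given the state of its parent.

A request has at most $K$ aligned ranges. So the number of states per vertex is
$$2^{O(W^2+W\log D)}\le2^{O(W^2+\log^2D)}\le2^{O(K^6)}n^{O(1)}.$$

Return the better of this solution and that of Lemma 5. If $\mathrm{OPT}(\mathcal I_a)\ge\mathrm{OPT}(\mathcal I)/2$, the former has profit at least $\mathrm{OPT}(\mathcal I)/12$. Otherwise $\mathrm{OPT}(\mathcal I_s)\ge\mathrm{OPT}(\mathcal I)/2$, and the latter has profit at least $\mathrm{OPT}(\mathcal I)/40$. □

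### 3.3 Iterative approximation in slices

We now apply the slicing technique of [2], with Lemma 7 filling each slice.

**Lemma 8.** *Let $h\in[1/n,1]$ be a power of two. If all bandwidths lie in $(h/K,h]$, a $1/41$-approximation can be computed in time $2^{O(K^6)}n^{O(1)}$.*

*Proof.* We use the following algorithm.

**Algorithm 2** Filling slices

1. $\mathcal S\leftarrow\emptyset$.
2. For $i=0,\dots,1/h-1$: apply Lemma 7 to $\mathcal I\setminus\mathcal S$ with bandwidths divided by $h$, scale the result into $[ih,(i+1)h)$, and add it to $\mathcal S$.
3. Return $\mathcal S$.

By alignment, each request of an optimal solution lies within one slice. In every iteration, the unselected requests of some slice of that solution have profit at least $h(\mathrm{OPT}(\mathcal I)-p(\mathcal S))$. Each iteration therefore multiplies $\mathrm{OPT}(\mathcal I)-p(\mathcal S)$ by at most $1-h/40$. The guarantee is at least $1-e^{-1/40}\ge1/41$. □

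## 4 SAP approximation algorithm

It remains to handle narrow requests. We group them into boxes so that each edge is used by few boxes. The next lemma controls one end of each request, and we apply it twice.

**Lemma 9.** *Consider requests through a common vertex $c$, with at most $\Lambda$ on each edge. Split each at $c$ into two possibly empty legs, and designate one leg. Let $t$ be a divisor of the integer $\Lambda$. In polynomial time one can retain at least half the profit and color the retained requests with $4\Lambda/t$ colors so that:*

1. *each edge carries fewer than $2t$ requests of each color;*
2. *if an edge lies on $a$ of the original designated legs, the retained ones among them have at most $a/t+2$ colors.*

*Proof.* Order the requests by the far ends of their designated legs, in a depth-first traversal from $c$. Cut this list into blocks of $t$ requests, the last possibly shorter, and process the blocks in turn.

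At the start of a block, call a color *full* for $P$ if an edge of $P$ at $c$ already carries at least $t$ requests of that color. At most $2\Lambda/t$ colors, half of the total, are full for $P$. By averaging, some color is non-full for requests that hold at least half the block's profit. Give them that color and discard the rest of the block.

This maintains property 1 on the edges at $c$, and hence on all edges. The designated legs through any edge are consecutive in the list, which gives property 2. □

Let $\epsilon$ be the largest power of two not exceeding $1/(2D^2)$.

**Lemma 10.** *If all bandwidths lie in $(1/n,\epsilon^2]$, a $(2^{-12}/5)$-approximation can be computed in polynomial time.*

*Proof.* Compute a BAP solution by Fact 1. We convert a $2^{-12}$ fraction of its profit into a SAP solution.

**Forming boxes.** Apply Lemma 3 with unit weights, and assign each request to a separator of its home that it contains. A *family* consists of the requests with a given separator and a given bandwidth $b$. There are at most $D$ bandwidths, so each edge is used by at most $2D^2\le1/\epsilon$ families.

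Apply Lemma 9 to each family with $\Lambda=1/b$ and $t=\epsilon/b$. Call the $4/\epsilon$ color classes *rows*. Apply it again to each row, designating the other legs, with $\Lambda=2\epsilon/b$ and $t=\epsilon^2/b$. Call the $8/\epsilon$ color classes of each row *boxes*. At least a quarter of the profit remains.

A box has fewer than $2\epsilon^2/b$ requests on each edge. By Observation 1, each member conflicts with fewer than $4\epsilon^2/b$ others. So a box can be packed greedily into a slice of height $4\epsilon^2$.

Suppose an edge carries $a_1$ first legs and $a_2$ second legs of a family. The number of that family's boxes using the edge is at most
$$\Big(\frac{a_1b}{\epsilon}+2\Big)\frac8\epsilon+\frac{a_2b}{\epsilon^2}+2\cdot\frac4\epsilon\;\le\;\frac{8(a_1+a_2)b}{\epsilon^2}+\frac{24}\epsilon .$$
Summing over families, each edge is used by at most $32/\epsilon^2$ boxes.

**Placing boxes.** Provisionally take $128/\epsilon^2$ slices and assign each box to one of them. Charge $p_P$ for every pair consisting of a request $P$ and another box that lies in the same slice and uses a top edge of $P$.

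Under a uniformly random assignment, the expected charge is at most half the remaining profit. Each charge depends on one pair of boxes. So assigning the boxes one at a time, each to the slice that adds the least charge, achieves the same bound.

Delete all charged requests. By Observation 1, surviving requests from different boxes in one slice are edge-disjoint, so every slice is feasible. Stack the $1/(4\epsilon^2)$ most profitable slices. The retained fraction of the profit is at least $\frac14\cdot\frac12\cdot\frac1{512}=2^{-12}$. □

**Theorem 1.** *There is an absolute constant $r>0$ and a deterministic polynomial-time $r$-approximation algorithm for SAP in trees with uniform capacities.*

*Proof.* Let $K$ be the largest power of two not exceeding $\max\{2,(\log n)^{1/6}\}$.

**Algorithm 3** SAP in a tree

1. Round all bandwidths up to powers of two.
2. Stack all requests of bandwidth at most $1/n$, by non-increasing bandwidth.
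3. Apply Lemma 10 to the requests with bandwidths in $(1/n,\epsilon^2]$.
4. Partition the other requests into bandwidth classes $(K^{-i-1},K^{-i}]$, $i\ge0$, and apply Lemma 8 to each nonempty class.
5. Return the most profitable solution found.

Since $K^6=O(\log n)$, the running time is polynomial. Step 2 selects its entire class. Since $\epsilon^2\ge1/(16D^4)$, the number $q$ of classes in Step 4 is $O(1+\log D/\log K)$, which is bounded by an absolute constant. By Lemmas 1 and 4, the guarantee is at least $\big(4(1+5\cdot2^{12}+41q)\big)^{-1}$. □

Now let the edges have arbitrary positive capacities. Let $u_{\min}$ be the smallest capacity and $u(P)$ the smallest capacity on $P$. The range of $P$ must lie in $[0,u(P))$. We use horizontal strips, as in [4].

**Theorem 2.** *There is a deterministic polynomial-time $(r/7)$-approximation algorithm for SAP in capacitated trees, provided that $b_P\le\max\{u_{\min},u(P)/4\}$ for every request. In particular, this holds under the no-bottleneck assumption.*

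*Proof.* Scale so that $u_{\min}=1$. Class $i\ge0$ consists of the requests with $2^i\le u(P)<2^{i+1}$. Give class 0 the strip $[0,1)$, and give class $i\ge1$ the strip $[2^{i-1},2^i)$. The height $h_i$ of strip $i$ is at least every bandwidth in class $i$. Apply Theorem 1 to each nonempty class in its strip. The union of the results is feasible.

In an optimal solution, class $i$ lies within $[0,4h_i)$. Each of its ranges either lies in one of four windows of height $h_i$ or crosses one of the three borders between them. Requests crossing a common border are edge-disjoint. So the class splits into seven solutions of height $h_i$. □

## 5 The gap between BAP and SAP

We close by showing that no analysis which bounds the optimum by BAP, or by its linear relaxation, could prove Theorem 1. As in Robson's online lower bound [15], a few surviving narrow requests block wider ones.

**Proposition 1.** *For every integer $k\ge1$ and every $\eta>0$ there is an instance in a binary tree with unit capacities and bandwidths at most $\eta$, whose BAP optimum is $k$ and whose SAP optimum is at most 6.*

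*Proof.* Put $\ell_0=0$, $\ell_j=q_j(\ell_{j-1}+1)$ and $s_j=2^{-\ell_j}$. Here $q_1$ is a positive integer with $2^{-q_1}\le\eta$, and $q_j=2^{j+1}/s_{j-1}$ for $j\ge2$.

Take a complete binary tree with $\ell_k$ levels of edges. These levels form a *$k$-block*. Recursively, a $j$-block consists of $q_j$ *stages*, each of which is a $(j-1)$-block followed by one level *of class $j$*. A 0-block is empty.

Every edge on a level of class $j$ is the first edge of a *batch* of $1/(2s_j)$ requests of bandwidth $s_j$. They descend to the last level of that $j$-block and are divided equally among all possible routes. A batch puts load at most $2^{-d}/2$ on an edge $d$ levels below its first edge, so all requests together form a BAP solution.

Give each class total profit 1, divided equally among its levels, then among batches, and then among requests. The BAP optimum is $k$.

Fix a SAP solution, not necessarily aligned, and let $x_j$ be its profit from class $j$. Choose a uniformly random root-to-leaf path. Independently, choose a random stage of the $k$-block, a random stage of the $(k-1)$-block inside it, and so on. For each $j$ this determines one batch of class $j$ starting on the path. Let $A_j$ be the union of the ranges of its selected requests, and $A'_j$ the union of their middle halves. Then $\mathbb E|A'_j|=x_j/4$. We claim that for $j\ge2$,
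$$\mathbb E\,\Big|A_j\cap\bigcup_{i<j}A'_i\Big|\le2^{-j}.\tag{4}$$

Condition on the chosen $j$-block. Cut $[0,1)$ into cells of length $s_{j-1}/4$. A cell that intersects some $A'_i$ with $i<j$ is contained in the range of the corresponding request. Fix a cell $C$. For each stage $t$ of the block, define two events:

- $B_t$: some selected request of class below $j$ has its first edge on the path in stage $t$, and its range contains $C$.
- $G_t$: some selected class-$j$ request starting in stage $t$ lies entirely on the path, and its range intersects $C$.

By feasibility, $G_t$ excludes $B_{t'}$ for every $t'>t$. So the events $B_t\cap G_t$ are pairwise disjoint.

Condition on the path down to the class-$j$ level of stage $t$, which determines $B_t$. Suppose a fraction $\varphi$ of that batch is selected with a range intersecting $C$. These ranges cover at most $\varphi/2$ units of $C$, while $G_t$ has conditional probability at least $\varphi$. Hence, summed over all stages, the expected length of $C$ that the stage's batch covers on the event $B_t$ is at most $1/2$. Averaging over the $q_j$ stages and summing over the $4/s_{j-1}$ cells gives (4).

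All the sets $A'_j$ lie in $[0,1)$. By (4), $\sum_jx_j/4\le1+\sum_{j\ge2}2^{-j}\le3/2$. □
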